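# Independent Queues Characterize Perfect Graphs: A Converse to Store-Forward and the Cost in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Store-Forward allocation, FIFO queues that are not neighbours in a perfect interference graph are independent in equilibrium, however packets are routed. We ask which other allocations and graphs have this property, and what it costs. We work in continuous time, with Poisson arrivals, exponential services and routes that may revisit queues. Service rates depend only on the queue lengths, and their sum is bounded away from zero when the network is non-empty.

We show that if even one pair of queues is independent for every routing, then the allocation is balanced in the sense of Whittle. It follows that a graph is perfect if and only if some maximum stable allocation makes all non-neighbours independent for every routing. On a general graph, the largest fraction of the capacity region compatible with this independence is the reciprocal of the imperfection ratio.

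For a bipartite graph of maximum degree $d\ge2$ and loads up to $1-\epsilon$, with $\epsilon\le1/40$, we find the least worst-case mean delay per hop among such allocations. It is of order $\epsilon^{-2}\log(1+\epsilon d)$, whereas Store-Forward gives $d/\epsilon$. The optimal order is attained by an explicit product-form allocation tuned to $\epsilon$.

## I. Introduction

In a switch network the queues compete for service, and a scheduler that reacts to congestion couples them. One therefore expects their equilibrium lengths to be dependent. Walton [18] found an exception. In a multi-hop FIFO network run by the Store-Forward allocation, two queues are independent whenever no facet of the capacity region involves both. On a perfect interference graph this covers every pair of non-neighbours. The allocation is also maximum stable, and it needs no knowledge of routes or arrival rates.

Store-Forward belongs to the balanced allocations of Whittle [19]. Bonald and Proutière showed that balance characterizes insensitivity in processor-sharing networks [2], and used Store-Forward to bound the delay of balanced fairness [3]. Bonald [1] tightened that bound, which remains linear in the number of constraints. Store-Forward has since been emulated in discrete time [14, 15]. It is closely tied to proportional fairness [9, 17], which is the basis of the Proportional Scheduler [4].

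That balance gives a product form is classical [10, 19]. The reverse direction is more delicate: Chao, Miyazawa, Serfozo and Takada [5] showed that a product form need not come from quasi-reversibility. Independence of two queues is weaker still, since it concerns a single two-dimensional marginal. So [18] leaves it unclear whether the graph has to be perfect, whether an allocation of a different kind would do, and whether independence requires the delay of Store-Forward. This article addresses these three questions. To our knowledge they have not been considered before.

*Outline of Results*

The results concern the continuous-time allocations defined in Section II. Theorem 1 shows that an allocation making one pair of queues independent for every routing is balanced. The proof uses the FIFO order to read the service rates off the light-traffic expansion of the joint law of the pair.

Theorem 2 deduces the characterization of perfect graphs and the exact loss of capacity on imperfect graphs. Corollary 1 identifies the graphs on which proportional fairness makes non-neighbours exactly independent.

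Theorem 3 constructs, for any scheduling set and any chosen load bound, a maximum stable allocation with the same independent pairs as Store-Forward. Up to that load, its delay is logarithmic rather than linear in the number of constraints on a queue. Theorem 4 gives a lower bound, which matches on bipartite graphs for load bounds of at least $39/40$. Finally, Proposition 3 shows that on a perfect graph no fixed maximum stable allocation with independent non-neighbours improves on Store-Forward in heavy traffic, when all queues are loaded.

## II. Queueing Network Notation

Let $\mathcal J$ be a finite set of queues. The set of schedules $\mathcal S\subset\mathbb Z_+^{\mathcal J}$ is finite and closed downwards, and it contains each unit vector $e_j$. Its convex hull is
$$K=\{s\ge 0:\rho_l(s)\le1,\ l\in\mathcal L\},\qquad \rho_l(s)=\sum_jA_{lj}s_j,$$
where no constraint is redundant and $0\le A_{lj}\le1$. We make no assumption on the rank of $A$. Each $l$ is a *resource pool*, and it *contains* $j$ if $A_{lj}>0$. Put $K^\circ=\{s\ge0:\rho_l(s)<1,\ l\in\mathcal L\}$.

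For an interference graph $H$ on $\mathcal J$, the schedules are the indicator vectors of sets of pairwise non-adjacent queues. Write $s(C)=\sum_{j\in C}s_j$, and let $K_{\rm cl}\supset K$ be the set of $s\ge0$ with $s(C)\le1$ for every clique $C$. The *imperfection ratio* of Gerke and McDiarmid [7] is
$$\operatorname{imp}(H)=\min\{\lambda:K_{\rm cl}\subset\lambda K\}.$$
We use the theorem that $K=K_{\rm cl}$ if and only if $H$ is perfect [6]. In that case the pools are the maximal cliques.

A *route* is a finite non-empty sequence of queues. Repetitions, including consecutive ones, are allowed except in Proposition 2. A *traffic* is a finite set of routes $r$ with independent Poisson arrivals of rates $\lambda_r>0$. If $r$ visits $j$ a total of $n_j^r$ times, the load on $j$ is $a_j=\sum_rn_j^r\lambda_r$. Queues are FIFO, and each visit requires an independent exponential service of mean one.

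An *allocation* is a map $\sigma:\mathbb Z_+^{\mathcal J}\to K$ such that $\sigma_j(Q)=0$ when $Q_j=0$, and
$$\inf_{Q\ne0}\bar\sigma(Q)>0,\qquad\text{where }\bar\sigma(Q)=\sum_j\sigma_j(Q).\tag{1}$$
When the queue lengths are $Q$, queue $j$ is served at rate $\sigma_j(Q)$. The same map is used for every traffic. Some such restriction is necessary, since a scheduler that knew the loads could obtain independence by using constant rates.

The state of the network lists the packets in each queue, in order, with their routes and stages. The network is *stable* if this Markov chain is positive recurrent. By (1), it is stable when the arrival rates are small enough (Lemma 1 in the Appendix). An allocation is *stable on* a set of loads if every traffic with load in that set is stable. It is *maximum stable* if it is stable on $K^\circ$.

**Definition.** An allocation *separates* two distinct queues $j$ and $k$ if, for every finite set of routes and all sufficiently small arrival rates, $Q_j$ and $Q_k$ are independent in equilibrium. On an interference graph, it is *decoupling* if it separates every pair of non-neighbours.

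## III. Balanced Networks and Store-Forward

An allocation is *balanced* if $\sigma_j(Q)=\Phi(Q-e_j)/\Phi(Q)$ for a positive function $\Phi$ with $\Phi(0)=1$. We set $\Phi=0$ outside $\mathbb Z_+^{\mathcal J}$ and define
$$G(a)=\sum_Q\Phi(Q)a^Q .$$
For power series, $F\succeq F'$ means that $F-F'$ has non-negative coefficients. The constraint $\sigma(Q)\in K$ then reads
$$(1-\rho_l)\,G\succeq0,\qquad l\in\mathcal L.\tag{2}$$
This gives $G\succeq\sum_n\rho_l^n$, so $G(a)<\infty$ implies $a\in K^\circ$.

The following is known [10, 18, 19].

**Proposition 1.** *A balanced allocation is stable at load $a$ if and only if $G(a)<\infty$. The queue lengths then have law $\Phi(Q)a^Q/G(a)$, and the mean delay on route $r$ is $\sum_jn_j^r\tau_j(a)$, where*
$$\tau_j(a)=\partial_j\log G(a).$$

*Proof.* Give a state the weight $m=\Phi(Q)\prod\lambda_r$, with one factor for each packet. The flow into this state from a packet joining queue $j$ is $m\,\sigma_j(Q)$. The flow into it from a departure on route $r$ is $m\lambda_r$. Hence the weights are invariant. They sum to $\Phi(Q)a^Q$ over the states with queue lengths $Q$, and Little's law gives the delay. ∎

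We call $\tau_j$ the *delay per hop* at $j$. Store-Forward is the case
$$G=\prod_l\frac1{1-\rho_l},\qquad\tau_j=\sum_l\frac{A_{lj}}{1-\rho_l}.\tag{3}$$
It satisfies (1) because $G-1\preceq(\sum_l\rho_l)G$.

## IV. Consequences of Independence

### A. Independence Forces Balance

Write $a^j$ for $a$ with coordinate $j$ set to zero, and $a^{jk}=(a^j)^k$.

**Theorem 1.** *An allocation separates $j$ and $k$ if and only if it is balanced and, as formal power series,*
$$G(a)\,G(a^{jk})=G(a^j)\,G(a^k).\tag{4}$$
*In that case $Q_j$ and $Q_k$ are independent under every stable traffic.*

The proof is in the Appendix, and uses only routes of at most three stages. Identity (4) says that no monomial of $\log G$ contains both $a_j$ and $a_k$.

The idea is as follows. Suppose one packet has travelled from queue $m$ through $j$ to $k$, while each of the others has made a single move and now sits in $j$. Since $j$ is FIFO, the packet at $k$ must have moved first. This event therefore tests one service rate in one state.

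Revisits can be avoided at the price of a second pair and a positivity assumption.

**Proposition 2.** *Suppose that $\sigma_i(Q)>0$ whenever $Q_i>0$. Let $j,k,k'$ be distinct. Suppose that $\sigma$ separates $j$ from $k$, and $j$ from $k'$, when only routes without repetitions are considered. Then $\sigma$ is balanced, and (4) holds for both pairs.*

This is also proved in the Appendix.

### B. Resource Pools and Perfect Graphs

Part (i) below is the converse of [18, Theorem 3], and part (ii) contains the converse of [18, Corollary 2].

**Theorem 2.**

(i) *Two queues are separated by some maximum stable allocation if and only if no resource pool contains both.*

(ii) *For an interference graph $H$, the largest $t\le1$ such that some decoupling allocation is stable on $tK^\circ$ is $1/\operatorname{imp}(H)$. In particular, $H$ is perfect if and only if it has a maximum stable decoupling allocation.*

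*Proof.* If an allocation separates $j$ and $k$, then (4) and $G(a^{jk})\succeq1$ give
$$G(a)\le G(a^j)\,G(a^k)\qquad\text{for all }a\ge0.\tag{5}$$

(i) If no pool contains both queues, the series (3) satisfies (4). Now suppose that pool $l$ contains both. Take $a$ in the relative interior of the facet $\rho_l=1$. All coordinates of $a$ are positive and all other pools are slack, so $a^j,a^k\in K^\circ$. For a maximum stable allocation separating $j$ and $k$, (5) would give $G(a)<\infty$. This is impossible, since $a\notin K^\circ$.

(ii) If $H$ is complete, Store-Forward gives $t=1$. Otherwise a decoupling allocation is balanced, by Theorem 1. Suppose it is stable on $tK^\circ$.

We claim that $G(a)<\infty$ whenever $a(C)<t$ for all cliques $C$, and we use induction on the size of the support of $a$. If the support is a clique, then $\sum_ja_j<t$, so $a\in tK^\circ$. Otherwise the support contains two non-neighbours, and (5) gives the inductive step. Every such $a$ thus lies in $K$. Hence $tK_{\rm cl}\subset K$, that is, $t\le1/\operatorname{imp}(H)$.

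Conversely, let $t=1/\operatorname{imp}(H)$ and take $G=\prod_C(1-a(C)/t)^{-1}$, the product being over maximal cliques. By (2) applied to $tK_{\rm cl}$, the resulting rates lie in $tK_{\rm cl}\subset K$. They satisfy (1) for the same reason as Store-Forward. Identity (4) holds for all non-neighbours, and $G$ is finite on $tK^\circ$. ∎

On the five-cycle, for example, independence costs exactly one fifth of the capacity.

### C. The Proportional Scheduler

The proportionally fair allocation maximizes $\sum_jQ_j\log s_j$ over $s\in K$, with $s_j=0$ for empty queues. It is the continuous-time form of the Proportional Scheduler. When $Q\ne0$ it saturates some pool, so $\bar\sigma(Q)\ge1$. It is conjectured in [18] to make non-neighbours independent in congested limits. We settle here the different question of exact independence.

**Corollary 1.** *Proportional fairness on $H$ is decoupling if and only if $H$ has no induced path or cycle on four vertices.*

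*Proof.* Suppose it is decoupling and that $U$ induces such a path or cycle. By Theorem 1 it is balanced. A lone packet is served at rate $1$, and two packets at adjacent queues are served at rate $1/2$ each. So $a_j$, and $a_ja_k$ for an edge $jk$, have coefficient $1$ in $\log G$. By (4), no other square-free monomial on $U$ occurs in $\log G$.

For $V\subset U$, it follows that $\Phi(1_V)$ is the number of matchings in $H[V]$, including the empty one. At $Q=1_U$, an end of the path is then served at rate $3/5$, and a vertex of the cycle at rate $3/7$. But proportional fairness gives rate $1/2$ in both cases, a contradiction.

Conversely, a connected graph with neither induced subgraph has a vertex adjacent to all others [20]. We argue by induction, a single vertex being trivial. Under disjoint unions the series $G$ multiply. If vertex $0$ is joined to every vertex of a graph $H'$, then $\sigma_0=Q_0/|Q|$, and the rates on $H'$ are scaled by $1-\sigma_0$. This allocation is balanced, with
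$$\Phi(Q)=\binom{|Q|}{Q_0}\Phi'(Q'),\qquad G(a)=\frac1{1-a_0}\,G'\Big(\frac{a'}{1-a_0}\Big),$$
where primes refer to $H'$. Both operations preserve (4) for non-neighbours. ∎

For a star this recovers the product form of Massoulié and Roberts [11].

### D. An Allocation with Logarithmic Delay

By (3), Store-Forward charges a packet once for each pool containing its queue, even when the network is nearly empty. We replace the first terms of these charges by a single charge shared by all pools.

**Theorem 3.** *Take any scheduling set, any $\epsilon\in(0,1)$, and any $d\ge1$ with $\sum_lA_{lj}\le d$ for all $j$. Put*
$$M=\big\lceil2\epsilon^{-1}\log(1+\epsilon d)\big\rceil,\qquad D=2M/\epsilon,\qquad B=\big\lceil8e^{\epsilon M/2}\big\rceil .$$
*Then*
$$G=\exp\Big(D\sum_ja_j+B\sum_l\psi(\rho_l)\Big),\qquad\psi(z)=\sum_{n\ge M}\frac{z^n}n,$$
*defines a maximum stable balanced allocation. It separates every pair of queues with no common pool. Its delay per hop is*
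$$\tau_j(a)=D+B\sum_l\frac{A_{lj}\,\rho_l^{M-1}}{1-\rho_l},\tag{6}$$
*which is at most $32\,\epsilon^{-2}\log(1+\epsilon d)$ for all $a\in(1-\epsilon)K$.*

*Proof.* The main point is that these rates are feasible. This is shown in Lemma 3 in the Appendix, together with (1). The series has positive coefficients, converges on $K^\circ$, and satisfies (4) for pairs with no common pool. So Proposition 1 and Theorem 1 give everything except the numerical bound.

Let $L=\log(1+\epsilon d)$. Since $L\ge\epsilon\log2$,
$$D\le4L\epsilon^{-2}+2\epsilon^{-1}\le7L\epsilon^{-2}.$$
On $(1-\epsilon)K$ we have $\rho_l^{M-1}\le e^{1-\epsilon M}$, and $B\le9e^{\epsilon M/2}$. So the second term of (6) is at most
$$\frac{9e\,d}\epsilon e^{-\epsilon M/2}\le\frac{9e}{\epsilon^2}\cdot\frac{\epsilon d}{1+\epsilon d}\le\frac{25L}{\epsilon^2}.\qquad∎$$

**Remark 1.** The factor $\exp(D\sum_ja_j)$ is that of an infinite-server delay. It lets each queue length track its own load, so the pools rarely need to intervene. Trading a wait of order $\epsilon^{-2}\log n$ for concentration is the idea behind the batching policy of Neely, Modiano and Cheng [12] for an $n\times n$ switch. Here the trade is made within a product form, so exact independence and maximum stability are retained.

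**Remark 2.** Consider a star with $d$ leaves. The formula in the proof of Corollary 1 shows that proportional fairness has delay $d/\epsilon-d+1$ at the centre when the leaves have load $1-\epsilon$ and the load at the centre tends to zero. For fixed $\epsilon$, Theorem 3 thus improves exponentially in $d$ on the worst-case delay of proportional fairness as well as that of Store-Forward.

### E. A Matching Lower Bound

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let queue $0$ of an interference graph have $d\ge2$ pairwise non-adjacent neighbours, and let $0<\epsilon\le1/40$. For a decoupling allocation that is stable on $(1-\epsilon)K$, put*
$$T=\sup_{a\in(1-\epsilon)K}\tau_0(a),\qquad T_0=\tau_0(\tfrac34e_0).$$
*Then*
$$T\ge c\,\frac d\epsilon\,e^{-C\epsilon^2T_0}.\tag{7}$$
*Consequently $T\ge(C+1/c)^{-1}\epsilon^{-2}\log(1+\epsilon d)$.*

The allocation is balanced by Theorem 1, so $\tau_0$ is defined. The proof is in the Appendix. Independence makes the effects of the $d$ neighbours on $\tau_0$ add up, so one of them is small. On the other hand, (2) forbids that effect from being too small.

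In a bipartite graph the pools are the edges and the isolated vertices. Theorems 3 and 4 therefore give the following.

**Corollary 2.** *Let $H$ be bipartite with maximum degree $d\ge2$, and let $0<\epsilon\le1/40$. The infimum of*
$$\max_j\ \sup_{a\in(1-\epsilon)K}\tau_j(a)$$
*over maximum stable decoupling allocations lies between two positive absolute constants times $\epsilon^{-2}\log(1+\epsilon d)$. For Store-Forward this quantity equals $d/\epsilon$.*

So, in this range, Store-Forward has the optimal order exactly when $\epsilon d$ is bounded. For general perfect graphs, Theorem 3 counts the maximal cliques through a queue while Theorem 4 counts the leaves of an induced star. We have not closed that gap.

### F. Heavy Traffic

The allocation in Theorem 3 depends on $\epsilon$. Inequality (7) explains why: once the allocation is fixed, so is $T_0$, and the order $d/\epsilon$ returns as $\epsilon\to0$. In that limit even the constant of Store-Forward cannot be improved.

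**Proposition 3.** *Let $H$ be perfect and not complete, and fix a maximum stable decoupling allocation. Let $a^*\in K$ have all coordinates positive. As $a\to a^*$ in $K^\circ$,*
$$\tau_j(a)\ge\sum_{C\ni j}\frac1{1-a(C)}-O(1),$$
*where the sum is over maximal cliques.*

*Proof.* We use Möbius inversion as in Grimmett [8]. Let $a_V$ be $a$ with the coordinates outside $V$ set to zero, and put
$$I_U=\sum_{V\subset U}(-1)^{|U\setminus V|}\log G(a_V).$$
Then $\log G(a)=\sum_UI_U$, and (4) gives $I_U=0$ unless $U$ is a clique. Hence $\log G(a)=\sum_V\mu_V\log G(a_V)$, summed over cliques, with constants $\mu_V$ that equal $1$ when $V$ is maximal.

If $V$ is not maximal, then $a^*(V)<1$, so its contribution to $\tau_j$ stays bounded. If $V\ni j$ is maximal, then (2) shows that $(1-a(V))G(a_V)$ is non-decreasing in $a_j$. Its contribution is therefore at least $1/(1-a(V))$. ∎

## Appendix: Additional Proofs

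### A. Light Traffic

Light-traffic expansions are a standard tool [13]. We derive the one we need directly.

For a state $x$, let $|x|$ be its number of packets and $Q(x)$ its vector of queue lengths. We write $\sigma(x)$ for $\sigma(Q(x))$, and similarly for other functions of $Q$. The *past* of a packet is its route up to and including its current stage. A packet is *fresh* if it is at its first stage.

For a non-empty queue $i$, let $x^{(i)}$ be the state obtained by undoing the arrival of the last packet in $i$. If that packet is fresh, it is removed, and we set $q_i(x)=1$. Otherwise it is returned to the head of its previous queue $m$, and we set $q_i(x)=\sigma_m(x^{(i)})$. Define $h(\emptyset)=1$ and
$$\bar\sigma(x)\,h(x)=\sum_{i:\,Q_i(x)>0}q_i(x)\,h(x^{(i)}).\tag{8}$$
This recursion terminates. It shows that $h(x)$ depends only on the ordered lists of pasts in the queues, which we call the *configuration*.

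**Lemma 1.** *Fix a finite set of routes and give them rates $\eta\lambda_r$. The network is stable whenever the total arrival rate is small enough. As $\eta\to0$, its stationary law satisfies*
$$\pi(x)=\eta^{|x|}\Big(h(x)\prod_{\rm packets}\lambda_r+o(1)\Big),\qquad\pi(|x|>N)=O(\eta^{N+1}).$$

*Proof.* Let $\lambda=\sum_r\lambda_r$, let $\kappa$ be the greatest route length, and let $s$ be the infimum in (1). Let $V$ be the number of services still required by the packets present. Away from the empty state, $V$ has drift at most $\kappa\eta\lambda-s$. Foster's criterion gives stability when this is negative.

Equating the flows into and out of $\{V\ge v\}$ gives $s\,\pi(V=v)\le\eta\lambda\,\pi(v-\kappa\le V<v)$ for $v\geq1$. Summing and iterating,
$$\pi(|x|>\kappa N)\le\pi(V>\kappa N)\le(\kappa\eta\lambda/s)^{N+1}.$$

Let $p_n=\pi(|x|=n)$. The total flow from $n+1$ packets to $n$ packets is $\eta\lambda p_n$. A state $x$ with $n\geq1$ packets is entered either by such a departure or from some $x^{(i)}$. Induction on the number of completed stages, in the equilibrium equation at $x$, gives $\pi(x)=O(\eta(p_{n-1}+p_n))$. Summing over the finitely many such $x$ gives $p_n=O(\eta p_{n-1})$, so $p_n=O(\eta^n)$. Together with the display above, this proves the tail bound.

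Finally, divide the equilibrium equation at $x$ by $\eta^n$ and let $\eta\to0$. The departures contribute $O(\eta)$, and the remaining terms give (8) by induction. ∎

### B. Proof of Theorem 1 and Proposition 2

For an arbitrary allocation, define $\Phi(0)=1$ and $\Phi(Q)=\sum_i\Phi(Q-e_i)/\bar\sigma(Q)$. This is positive, and it is the value of $h$ on configurations in which every packet is fresh. Put
$$u_i(Q)=\sigma_i(Q)\Phi(Q)-\Phi(Q-e_i).$$
Then $u_i(Q)=0$ if $Q_i=0$, and
$$\sum_iu_i(Q)=0.\tag{9}$$
If $u(Q)=0$, every non-empty queue has a positive rate at $Q$. If $u\equiv0$, the allocation is balanced. We prove $u(Q)=0$ by induction on $N=|Q|$. The case $N\le1$ follows from (9).

Let $\mathcal R$ be the set of all routes with at most three stages. For Proposition 2, keep only those without repetitions. In both cases $\mathcal R$ is closed under taking non-empty prefixes and suffixes.

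A *run* is a sequence $x_0,\dots,x_p$ of configurations of $N$ packets, with $p\ge1$. The step from $x_t$ to $x_{t+1}$ moves the head of a queue $m_t$ to the back of some queue, extending its past. The *weight* of the run is
$$\frac{u_{m_0}(x_0)}{\bar\sigma(x_1)}\prod_{t=1}^{p-1}\frac{\sigma_{m_t}(x_t)}{\bar\sigma(x_{t+1})}.$$
Now number the packets. For $\mathbf w=(w_1,\dots,w_N)\in\mathcal R^N$, let $F(\mathbf w)$ be the total weight of the runs that start with all packets fresh, in any order, and end with packet $i$ having past $w_i$ for each $i$. If $Q$ counts the first queues of the $w_i$, then
$$F(\mathbf w)=\sum_mc_mu_m(Q),\qquad c_m\ge0,\tag{10}$$
where $c_m$ collects the runs whose first move is from $m$.

**Lemma 2.** *Suppose that $u(Q)=0$ for $|Q|<N$, and that $Q_j$ and $Q_k$ are independent for all small rates on $\mathcal R$. Then $F(\mathbf w)=0$ whenever every $w_i$ ends at $j$ or $k$ and both endings occur.*

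*Proof.* Put $\delta(x)=h(x)-\Phi(x)$. Substituting in (8) gives
$$\bar\sigma(x)\delta(x)=\sum_iq_i(x)\delta(x^{(i)})+{\sum_i}'\,u_{m(i)}(x^{(i)}).$$
The second sum is over the queues whose last packet is not fresh, and $m(i)$ is the previous queue of that packet. So $\delta=0$ on configurations with fewer than $N$ packets. For a configuration $z$ with $N$ packets, iteration shows that $\delta(z)$ is the total weight of the runs ending at $z$.

Let $b_w$ be the sum of $\lambda_r$ over the routes that begin with $w$. The map $\lambda\mapsto b$ is linear and unitriangular, so $b$ ranges over a non-empty open set. Let $b^z$ be the product of $b_w$ over the pasts in $z$, and put
$$Z(Q)=\sum_{z:\,Q(z)=Q}h(z)b^z .$$
Take $n,n'\ge1$ with $n+n'=N$. By Lemma 1, the leading terms in
$$\pi(Q_j=n,\,Q_k=n')=\pi(Q_j=n)\,\pi(Q_k=n')$$
give the polynomial identity $Z(ne_j+n'e_k)=Z(ne_j)Z(n'e_k)$.

Let $\bar b_j$ be the sum of $b_w$ over the $w$ ending at $j$. Since $\delta$ vanishes below $N$ packets, the identity becomes
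$$\sum_{z:\,Q(z)=ne_j+n'e_k}\delta(z)b^z=\gamma\,\bar b_j^{\,n}\,\bar b_k^{\,n'}$$
for some constant $\gamma$. The all-fresh configuration has $\delta=0$, and comparing its monomial on the two sides gives $\gamma=0$.

The coefficient of $b_{w_1}\cdots b_{w_N}$ on the left therefore vanishes. Numbering the packets multiplies this coefficient by a positive integer. So the runs of numbered packets that end with pasts $\mathbf w$ have total weight zero.

In each such run, delete from every past the stages completed before the run began. This does not change the weight, and it gives
$$\sum_{\mathbf w'}F(\mathbf w')=0,$$
where each $w_i'$ ranges over the non-empty suffixes of $w_i$. Suffixes have the same endings, so induction on the total length of $\mathbf w$ proves the lemma. ∎

*Proof of Theorem 1.* Suppose that $\sigma$ separates $j$ and $k$. Let $N\ge2$, and assume that $u=0$ below $N$. Among vectors with $|Q|=N$ we use downward induction on $Q_j$. For $Q=Ne_j$, (9) gives $u(Q)=0$.

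Otherwise take any $m\ne j$ with $Q_m>0$. Give one packet at $m$, called packet 1, the route $(m,j,k)$. Give every other packet the route $(i,j)$, where $i$ is its queue; this includes $i=j$. Lemma 2 gives $F(\mathbf w)=0$.

If any other packet moved first, it would join $j$ and never move again. Packet 1 would later join behind it and could not reach $k$. So only $c_m$ can be non-zero in (10).

To see that $c_m>0$, start with packet 1 at the head of $m$ and move it to $j$. Then move each other packet once. Packet 1 is now at the head of $j$, and we move it to $k$. Every move after the first is made from a configuration with more than $Q_j$ packets at $j$. By the downward induction, each has a positive rate.

Hence $u_m(Q)=0$ for every $m\ne j$, and (9) gives $u_j(Q)=0$. So $\sigma$ is balanced.

Now use single-stage routes with small positive loads $a$. By Proposition 1, independence of the events $\{Q_j=0\}$ and $\{Q_k=0\}$ is exactly (4). An identity on an open set of such $a$ is an identity of power series.

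Conversely, suppose that $\sigma$ is balanced and satisfies (4), and take any stable traffic. Let $\tilde a$ be $a$ with $a_j,a_k$ multiplied by $z_j,z_k\in[0,1]$. Then
$$\mathbb E\,z_j^{Q_j}z_k^{Q_k}=\frac{G(\tilde a)}{G(a)}=\frac{G(\tilde a^j)\,G(\tilde a^k)}{G(a^{jk})\,G(a)}.$$
This is a function of $z_k$ times a function of $z_j$, which proves independence. ∎

*Proof of Proposition 2.* Let $|Q|=N\ge2$, and assume that $u=0$ below $N$. We first show that
$$\operatorname{sgn}u_m(Q)=-\operatorname{sgn}u_j(Q)\qquad\text{whenever }m\notin\{j,k\}\text{ and }Q_m>0.\tag{11}$$
Give the packets at $j$ the route $(j,k)$, and those at $k$ the route $(k)$. If only one packet lies outside $\{j,k\}$, give it the route $(m,j)$. If there are more, give one packet at $m$ the route $(m,j,k)$, and give each of the rest the route $(i,j)$, where $i$ is its queue.

In both cases Lemma 2 applies. The blocking argument above shows that the first move must be from $m$ or from $j$. A first move from $m$ is possible, and so is one from $j$ if $Q_j>0$. Since all rates are positive, (10) gives (11). The same argument applies to the ordered pairs $(k,j)$, $(j,k')$ and $(k',j)$.

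If one of $j,k,k'$ is empty, use a pair that begins with that queue. Then all but one of the $u_i$ vanish, and (9) gives $u(Q)=0$. If none is empty, then $u_j,u_k,u_{k'}$ have pairwise opposite signs, so all three vanish, and (11) gives $u(Q)=0$. Thus $\sigma$ is balanced, and (4) follows from single-stage routes as before. ∎

### C. Feasibility in Theorem 3

**Lemma 3.** *The series $G$ of Theorem 3 satisfies (2), and its rates satisfy (1).*

*Proof.* The parameters satisfy $M\ge2$, $D\ge2M$ and $B\ge8e^{M^2/D}$. Put $f(z)=(1-z)e^{Dz+B\psi(z)}$. Then
$$(1-\rho_l)G=f(\rho_l)\exp\Big(D\sum_j(1-A_{lj})a_j+B\sum_{l'\ne l}\psi(\rho_{l'})\Big).$$
So (2) follows once we show that $f\succeq0$.

Let $\beta=1/(8M)$, and write $-\log(1-z+\beta z^M)=\sum_{n\ge1}p_nz^n/n$. Differentiating gives
$$p_1=\dots=p_{M-1}=1,\qquad p_M=\tfrac78,\qquad p_n=p_{n-1}-\beta p_{n-M}\quad(n>M).$$
We claim that $p_n\ge(1-\frac1{2M})p_{n-1}>0$ for $n>M$. The argument is the ratio induction familiar from the local lemma [16]. If the claim holds before $n$, then
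$$p_{n-1}\ge\tfrac78\big(1-\tfrac1{2M}\big)^{M-1}p_{n-M}\ge\tfrac14p_{n-M}.$$
Hence $\beta p_{n-M}\le p_{n-1}/(2M)$, which proves the claim.

It follows that
$$\chi(z):=\psi(z)-\log\Big(1+\frac{\beta z^M}{1-z}\Big)=\sum_{n\ge M}\frac{p_nz^n}n\succeq0 .$$
By the binomial theorem, and since $B$ is an integer,
$$f=e^{B\chi}e^{Dz}(1-z)\Big(1+\frac{\beta z^M}{1-z}\Big)^B\succeq e^{B\chi}\cdot e^{Dz}\big(1-z+B\beta z^M\big).$$
The coefficient of $z^n$ in $e^{Dz}(1-z+B\beta z^M)$ is
$$\frac{D^n}{n!}\Big(1-\frac nD+B\beta\prod_{i=0}^{M-1}\frac{n-i}D\Big).$$
This is non-negative for $n\le D$. For $n>D$,
$$\prod_{i<M}\frac{n-i}D\ge\Big(\frac nD\Big)^M\prod_{i<M}\Big(1-\frac iD\Big)\ge M\Big(\frac nD-1\Big)e^{-M^2/D}.$$
Since $B\beta Me^{-M^2/D}\ge1$, the coefficient is again non-negative. So $f\succeq0$.

For (1), put
$$\hat G=\sum_Q|Q|\Phi(Q)a^Q=\Big(D\sum_ja_j+B\sum_l\frac{\rho_l^M}{1-\rho_l}\Big)G .$$
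Write $\rho_l^M/(1-\rho_l)=\rho_l^M+\rho_l\cdot\rho_l^M/(1-\rho_l)$, and note that $\rho_l^MG\preceq\rho_lG$ by (2). This gives
$$\hat G\preceq D\sum_ja_jG+\sum_l\rho_l\,(BG+\hat G).$$
Comparing coefficients,
$$|Q|\Phi(Q)\le\big(D+dB+d(|Q|-1)\big)\sum_j\Phi(Q-e_j).$$
Hence $\bar\sigma(Q)\ge1/(D+dB)$ for all $Q\ne0$. ∎

### D. Proof of Theorem 4

We may assume that $T<\infty$. Label the $d$ neighbours $1,\dots,d$. The argument is a quantitative version of Pringsheim's theorem on series with non-negative coefficients.

*Step 1: choice of load.* Let $g_0(x)=G(xe_0)$ and $\varphi(s)=\log g_0(e^s)$. The function $\varphi$ is convex, and $0\le\varphi'\le T_0$ on $[\log\frac14,\log\frac34]$. This interval contains at least $1/(80\epsilon)$ non-overlapping intervals of length $40\epsilon$. On one of them, with centre $s_0$, the derivative $\varphi'$ increases by at most $80\epsilon T_0$. Put
$$x(t)=e^{s_0+\epsilon t},\qquad\mu=\varphi'(s_0),\qquad y=1-\epsilon-x(2).$$
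Then $y>0$, and for real $|t|\le20$ we have $\frac14\le x(t)\le\frac34$ and
$$1\le e^{-\mu\epsilon t}\,\frac{g_0(x(t))}{g_0(x(0))}\le e^{1600\epsilon^2T_0}.\tag{12}$$

*Step 2: a neighbour with little influence.* Put $g_k(x)=G(xe_0+ye_k)$ and $\Delta_k=(\log g_k-\log g_0)'$. For $x\le x(2)$ and $U\subset\{1,\dots,d\}$, the load $xe_0+y1_U$ lies in $(1-\epsilon)K$. Repeated use of (4) gives
$$\tau_0(xe_0+y1_U)=(\log g_0)'(x)+\sum_{k\in U}\Delta_k(x).$$
The left side lies in $[0,T]$. Take $U=\{k:\Delta_k(x)>0\}$, then its complement, and subtract. This gives $\sum_k|\Delta_k(x)|\le T$. Hence some $k$ satisfies
$$\int_{x(-2)}^{x(2)}|\Delta_k(x)|\,dx\le\theta:=\frac{4\epsilon T}d.\tag{13}$$
If $\theta\ge1$, then (7) holds with $c=1/4$. So assume that $\theta<1$.

*Step 3: two analytic functions.* For $i\in\{0,k\}$, put
$$R_i(t)=\frac{1-y-x(t)}\epsilon\;e^{-\mu\epsilon t}\,\frac{g_i(x(t))}{g_i(x(0))}.$$
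The first factor equals $1-(x(t)-x(2))/\epsilon$. Its modulus is at most $23$ on the complex disc $|t|\le20$. At $t=10$ it is at most $-1$, since $x(10)-x(2)\ge8\epsilon x(2)\ge2\epsilon$.

Because $g_0$ has non-negative coefficients, (12) shows that $R_0$ is analytic on this disc, with
$$|R_0|\le W:=23\,e^{1600\epsilon^2T_0},\qquad R_0(10)\le-1.\tag{14}$$

Queues $0$ and $k$ are neighbours, so $\sigma_0+\sigma_k\le1$, that is, $(1-a_0-a_k)G\succeq0$. Therefore
$$R_k(t)=\sum_{i\ge0}\gamma_i\,e^{\epsilon(i-\mu)t}\qquad(\operatorname{Re}t\le2),\qquad\gamma_i\ge0.\tag{15}$$

By (13), $|R_k-R_0|\le(e^\theta-1)W\le2\theta W$ on $[-2,2]$. By (15), $|R_k(t)|\le R_k(\operatorname{Re}t)\le3W$ on $|t|\le2$. So $E=R_k-R_0$ satisfies $|E|\le4W$ on that disc.

Apply Hadamard's three-circles theorem to $E((w+1/w)/2)$ on $1\le|w|\le3$. It gives $|E|\le\sqrt{8\theta}\,W$ on the image of $|w|=\sqrt3$. That image is an ellipse enclosing the disc $|t|\le1/2$. The maximum principle and Cauchy's estimate now bound the Taylor coefficients:
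$$|[t^n]E|\le3\sqrt\theta\,W\,2^n.\tag{16}$$

*Step 4: positivity.* For an integer $m\ge1$, write
$$\Big(\sum_{i\le m}\frac{(v/2)^i}{i!}\Big)^2=\sum_{n\le2m}\omega_n\frac{v^n}{n!}.$$
Here $0\le\omega_n\le1$, and $\omega_n=1$ for $n\le m$. Substitute $v=10\epsilon(i-\mu)$ and sum against the weights $\gamma_i$ in (15). This gives
$$0\le\sum_{n\le2m}\omega_n10^n\,[t^n]R_k .$$
By (14), $|[t^n]R_0|\le W20^{-n}$. Combining this with (14) and (16),
$$0\le R_0(10)+\sum_{n>m}W2^{-n}+3\sqrt\theta\,W\sum_{n\le2m}20^n\le-1+W2^{-m}+4\sqrt\theta\,W\,400^m .$$
Choose $m$ with $2W\le2^m<4W$. Then $400^m\le(4W)^9$, so $\frac12\le\sqrt\theta\,(4W)^{10}$. Hence
$$T=\frac{\theta d}{4\epsilon}\ge\frac d{16\,\epsilon}\,(4W)^{-20}.$$
This is (7), with $c=92^{-20}/16$ and $C=32000$. We have not tried to optimize these constants.

Finally, $T_0\le T$. With $\xi=\epsilon^2T$, inequality (7) gives $c\,\epsilon d\le\xi e^{C\xi}$. Therefore
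$$1+\epsilon d\le(1+\xi/c)\,e^{C\xi}\le e^{(C+1/c)\xi},$$
which is the last assertion of the theorem. ∎
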